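# A sharp criterion for local spectral independence of correlated non-Hermitian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number of $n\times n$ non-Hermitian random matrices whose entries at the same position are coupled arbitrarily, while different positions are i.i.d. Each matrix is real, or complex with vanishing pseudo-variance. The normalized entries are centered and have unit variance and bounded moments of all orders. We show that the joint local eigenvalue statistics, at any points of the closed unit disc, asymptotically depend only on the covariance of the entries. We then give an explicit necessary and sufficient condition for these statistics to be asymptotically independent. It holds in the bulk, at the edge, on the real axis and in all intermediate regimes. For instance, resampling each entry with probability $p$ decorrelates the spectrum near $z$ if and only if $p\,(n(1-|z|^2)+\sqrt n)\to\infty$. We also obtain local universality for random centrosymmetric matrices of even order.

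## 1. Introduction

This article asks when the eigenvalues of entrywise correlated non-Hermitian matrices are independent. Jana and Rani [15] studied the macroscopic linear eigenvalue statistics of such a pair, motivated in part by centrosymmetric matrices. On that scale the two spectra remain dependent. Even when the entries are uncorrelated, a mixed fourth cumulant can couple them. We work on the scale $n^{-1/2}$ of individual eigenvalues, where the answer is different.

For one i.i.d. matrix, local universality was proved by Tao and Vu [23] under four matching moments. This restriction was removed at the edge in [8] and in the bulk in [20, 11, 21]. Less is known for several matrices. Kolupaiev [17] showed that the bulk eigenvalues of two Hermitian matrices decouple under a very weak decorrelation assumption. Bourgade, Cipolloni and Huang [3] found the macroscopic and mesoscopic fluctuations of the complex matrix Ornstein–Uhlenbeck flow. The microscopic two-point function of this flow in the bulk was obtained by the replica method in [14, 13]. Ma and Meng [19] determined the noise threshold for the spectral radius of a complex Ginibre matrix. Noise sensitivity in the sense of [1] was studied for Wigner eigenvectors in [2].

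Our main result, Theorem 3.2, characterizes asymptotic independence of the local spectra for arbitrary entrywise couplings satisfying Condition 3.1. The entries may be discrete, and one matrix may be a function of the others. There is no gap, even logarithmic, between the necessary and the sufficient condition. The threshold is governed by
$$\ell(z):=n(1-|z|^2)+\sqrt n,$$
the size of the diagonal eigenvector overlap of a Ginibre matrix near $z$ [6, 4].

The proof has two parts. Theorem 3.3 reduces the problem to Gaussian entries. It is a Green function comparison in the spirit of [23], using the interpolation of [16]. Unlike [20, 11, 21], it needs no Gaussian-divisible ensemble. Instead, the symmetries of the determinant show directly that the third and fourth order terms are negligible.

For Gaussian entries we interpolate the covariance, as in [7], which leads to overlaps of singular vectors. To estimate these without loss, we condition on a random approximate null vector.

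The results are stated in Section 3 and the preliminary tools in Section 4. Section 5 deduces Theorem 3.2 from Theorem 3.3, which is proved in Section 6.

## 2. Notations

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$. For a random variable, $\|Y\|_p$ is the $L^p$ norm, and $Y=O_{\mathbb P}(a)$ means that $Y/a$ is tight. We write $Y\prec a$, or $Y=O_\prec(a)$, if $\|Y/a\|_p\lesssim n^\epsilon$ for all fixed $p\geq1$ and $\epsilon>0$. For variables with polynomially bounded moments this is the usual stochastic domination.

For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ are the operator, Hilbert–Schmidt and trace norms, and $\bar A$ is the entrywise conjugate. The Wirtinger derivatives in the entry $X_{ab}$ are $\partial_{ab},\bar\partial_{ab}$, and $\nabla F=(\partial_{ab}F)_{a,b}$. Ginibre matrices have entries of variance $1/n$ unless stated otherwise.

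The group $O(2)$ consists of the maps $w\mapsto e^{i\phi}w$ and $w\mapsto e^{i\phi}\bar w$ of $\mathbb C$. Applying $\sigma\in O(2)$ to the entries of a matrix applies $\sigma$ to its eigenvalues.

## 3. Main result

**Condition 3.1.** Fix $k$. Let $\chi=(\chi^{(1)},\dots,\chi^{(k)})$ be a random vector in $\mathbb C^k$, whose law may depend on $n$, such that for every $j$:

1. $\mathbb E\chi^{(j)}=0$ and $\mathbb E|\chi^{(j)}|^2=1$;
2. either $\chi^{(j)}$ is real, or $\mathbb E(\chi^{(j)})^2=0$ (the complex case);
3. $\mathbb E|\chi^{(j)}|^p\le C_p$ for all $p$, uniformly in $n$.

Let $(\chi_{ab})_{a,b\le n}$ be independent copies of $\chi$, and set $X^{(j)}=n^{-1/2}(\chi^{(j)}_{ab})$.

Take points $z_1,\dots,z_k$ in the closed unit disc, possibly depending on $n$. The local eigenvalue processes are
$$\xi^{(j)}(f):=\sum_{\lambda\in\operatorname{Spec}X^{(j)}}f\big(\sqrt n(\lambda-z_j)\big),\qquad f\in C_c^\infty(\mathbb C,\mathbb R).$$
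We call them *asymptotically independent* if
$$\mathbb E\prod_j\Phi_j(\xi^{(j)}(f_j))-\prod_j\mathbb E\,\Phi_j(\xi^{(j)}(f_j))\to0$$
for all such $f_j$ and all smooth $\Phi_j$ that are bounded together with each of their derivatives.

Put $\gamma_{ij}=\mathbb E\chi^{(i)}\overline{\chi^{(j)}}$ and $\rho_{ij}=\mathbb E\chi^{(i)}\chi^{(j)}$. Call $\sigma\in O(2)$ *optimal* for $(i,j)$ if it minimizes $\mathbb E|\chi^{(j)}-\sigma\chi^{(i)}|^2$. The minimum is $2-2\max(|\gamma_{ij}|,|\rho_{ij}|)$. Define
$$D_{ij}:=2\big(1-\max(|\gamma_{ij}|,|\rho_{ij}|)\big)\max(\ell(z_i),\ell(z_j))+n\min_{\sigma\text{ optimal}}|z_j-\sigma z_i|^2. \tag{3.1}$$

**Theorem 3.2 (Independence criterion).** *Assume Condition 3.1.*

*(a) The processes $\xi^{(1)},\dots,\xi^{(k)}$ are asymptotically independent if and only if $D_{ij}\to\infty$ for all $i\ne j$.*

*(b) If $D_{ij}\to0$ and $\sigma$ attains the minimum in (3.1), then $\xi^{(j)}(f)-\xi^{(i)}(f\circ\sigma)\to0$ in probability for every test function $f$.*

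The reduction to Gaussian entries holds for all values of $D_{ij}$.

**Theorem 3.3 (Two moment theorem).** *Assume Condition 3.1. Let $\mathbb E^{\rm G}$ refer to the model in which $\chi$ is replaced by the centered Gaussian vector with the same covariance in $\mathbb R^{2k}$. There is an absolute constant $c>0$ such that*
$$\big|(\mathbb E-\mathbb E^{\rm G})\,\Phi\big(\xi^{(1)}(f_1),\dots,\xi^{(k)}(f_k)\big)\big|\le Cn^{-c}$$
*for every smooth $\Phi$ whose derivatives all have at most polynomial growth. The constant $C$ depends only on $k$, $\Phi$, the $f_j$ and the $C_p$.*

A matrix may be repeated in the family, so Theorem 3.3 covers all mixed moments of local linear statistics. We record some consequences.

**(A) Fixed couplings.** Suppose the law of $\chi$ is fixed and $|\gamma_{ij}|,|\rho_{ij}|<1$ for $i\neq j$. Then the local spectra are asymptotically independent at any base points. One example is a real Ginibre matrix and the normalized matrix of its signs. Another is the triple $X,Y,(X+Y)/\sqrt2$, where $Y$ is an independent copy of $X$.

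**(B) Centrosymmetric matrices.** Consider a $2n\times2n$ centrosymmetric matrix whose free entries are independent copies of $(2n)^{-1/2}\zeta$, where $\zeta$ satisfies Condition 3.1. It is orthogonally similar to $X^{(1)}\oplus X^{(2)}$ with $\chi=(\zeta+\zeta',\zeta-\zeta')/\sqrt2$, where $\zeta'$ is an independent copy of $\zeta$. Here $\gamma_{12}=\rho_{12}=0$. By Theorem 3.3, its local statistics agree, up to $O(n^{-c})$, with those of the superposed spectra of two independent Ginibre matrices of the same type. The mixed cumulant of [15] does not appear.

**(C) Resampling.** If each entry is resampled with probability $p$, then $D_{12}=2p\ell(z)$ at a common base point $z$. The transition occurs at order $n$ resampled entries in the bulk and order $n^{3/2}$ at the edge. This includes random sign matrices.

**(D) Partial information.** Let $k=1$. Suppose we observe $U=(U_{ab})$, where the pairs $(\chi_{ab},U_{ab})$ are i.i.d., and put $\varepsilon=\mathbb E|\chi_{11}-\mathbb E[\chi_{11}|U_{11}]|^2$. Then
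$$\operatorname{Var}\mathbb E[\Phi(\xi(f))\,|\,U]\to0\ \text{ for all test pairs }(\Phi,f)\iff\varepsilon\,\ell(z)\to\infty ,$$
with $\Phi$ bounded as in the definition above. If $\varepsilon\,\ell(z)\to0$, then $U$ asymptotically determines $\xi(f)$. To see this, apply Theorem 3.2 to two copies of $X$ that are conditionally independent given $U$. They satisfy $|\rho_{12}|\le\gamma_{12}=1-\varepsilon$, so $D_{12}=2\varepsilon\ell(z)$.

When $D_{ij}$ is of order one, we prove that the joint law is universal and is not a product. We do not compute it.

## 4. Primary reductions

For a matrix $X$, a point $z\in\mathbb C$ and $\eta>0$, let $M=X-z$ have singular values $s_1\le\dots\le s_n$. Set
$$P=\eta^2(MM^*+\eta^2)^{-1},\qquad Q=\eta^2(M^*M+\eta^2)^{-1},\qquad R=M^*(MM^*+\eta^2)^{-1},$$
$$N=\operatorname{Tr}P=\operatorname{Tr}Q,\qquad L=\log\det(MM^*+\eta^2).$$
The Hermitization and its resolvent are
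$$H=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},\qquad G=(H-i\eta)^{-1}=\begin{pmatrix}iP/\eta&R^*\\R&iQ/\eta\end{pmatrix}.$$
Let $E_1,E_2$ be the projections onto the two blocks. Direct differentiation gives $\partial_{ab}L=R_{ba}$ and
$$\partial_{ab}R=-Re_ae_b^TR,\quad\bar\partial_{ab}R=\eta^{-2}Qe_be_a^TP,\quad\partial_{ab}P=-Pe_ae_b^TR=(\bar\partial_{ab}P)^*. \tag{4.1}$$

For a base point $z_0$, define
$$\Theta_\eta(f)=\frac1{4\pi}\int\Delta f(w)\,L\,\mathrm d^2w .$$
In all such integrals the matrices are evaluated at $z=z_0+w/\sqrt n$. Girko's formula states that $\xi(f)=\Theta_0(f)$. Therefore
$$|\xi(f)-\Theta_\eta(f)|\lesssim\int_{\operatorname{supp}f}\mathcal D\,\mathrm d^2w,\qquad\mathcal D:=\sum_i\log\Big(1+\frac{\eta^2}{s_i^2}\Big)=2\int_0^\eta N(y)\frac{\mathrm dy}y. \tag{4.2}$$
Since $\partial_{\bar z}R=-\eta^{-2}QP$, integration by parts gives
$$\Theta_\eta(f)=\frac1{\pi n\eta^2}\int f\operatorname{Tr}PQ\,\mathrm d^2w,\qquad\partial_{ab}\Theta_\eta(f)=\frac1{\pi\sqrt n\,\eta^2}\int\partial_wf\,(QP)_{ba}\,\mathrm d^2w. \tag{4.3}$$

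We use two known results on a single matrix satisfying Condition 3.1. Their constants depend on the entry law only through the $C_p$. Let $m>0$ and $u\in(0,1)$ solve $u=m/(\eta+m)=m^2+|z|^2u^2$, and let
$$\mathsf M=\begin{pmatrix}im&-zu\\-\bar zu&im\end{pmatrix}\otimes I_n.$$

**Theorem 4.1 (Local law; see [10, Theorem 3.1]).** *There is $\tau>0$ such that, uniformly in $|z|\le1+\tau$, $\eta>0$ and deterministic $A$,*
$$(G-\mathsf M)_{xy}\prec\frac1{\sqrt{n\eta}}+\frac1{n\eta},\qquad\frac1n\operatorname{Tr}A(G-\mathsf M)\prec\frac{\|A\|}{n\eta}.$$

**Theorem 4.2 ([22, Theorem 3.2 and Remark 5.3], with the standard bound $\|X\|\prec1$).** *For fixed $a,\epsilon>0$ and $|z|\le2$, we have $\mathbb P(s_1\le n^{-1-a})\lesssim n^{-a+\epsilon}$.*

**Lemma 4.3.** *Let $\eta=n^{-1-\omega}$ with $\omega>0$ small and fixed, and write $|G|=(H^2+\eta^2)^{-1/2}$. Then*
$$G_{xy}\prec n^\omega,\qquad|G|_{xx}\prec n^\omega,\qquad\Theta_\eta(f)\prec1,\qquad\|\xi(f)-\Theta_\eta(f)\|_p^p\lesssim n^{-\omega/4}.$$

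*Proof.* The first bound is Theorem 4.1. The second follows from $|G|\lesssim1+\sum_y\operatorname{Im}G(iy)$, where $y$ runs over the dyadic scales in $[\eta,1]$.

Integrating the averaged local law gives $L=2n\log n+nU(|z|^2)+O_\prec(1)$, where $U=-2\int_\eta^nm\,\mathrm dy$. With $r=|z|^2$, we have $\eta^2u/(1-u)^2+ru=1$ and $m=\eta u/(1-u)$. Implicit differentiation yields $|r\partial_ru|\le1$ and $2\partial_rm=\partial_\eta u$. Hence $U'=u(\eta)-u(n)$, and $\Delta_w(nU)=4(U'+rU'')$ is bounded. This proves the third bound.

For the last bound, note that $N(y)\le N(1/n)\prec1$ when $y\le1/n$. Outside an event of probability $O(n^{-\omega/3})$ we have $s_1\ge n^{-1-\omega/2}$, and then $\mathcal D\le2n^{-\omega}N(n^{-1-\omega/2})$. On $\{s_1\ge n^{-C}\}$ we have $\mathcal D\lesssim N\log n$. The remaining event is negligible for large $C$, because $\mathcal D=L-2\sum_\lambda\log|\lambda-z|$ has $L^{2p}(\operatorname{supp}f)$ norm $O(n\log(n+\|X\|))$. Thus $\mathbb E\int_{\operatorname{supp}f}\mathcal D^p\lesssim n^{-\omega/4}$, and (4.2) applies. ∎

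## 5. Independence criterion for local statistics

By Theorem 3.3 it suffices to prove Theorem 3.2 for Gaussian $\chi$, which we assume throughout this section.

### 5.1. Estimates for one Ginibre matrix

Let $X$ be a real or complex Ginibre matrix. Take $|z_0|\le1$ and $z=z_0+O(n^{-1/2})$, and write
$$\ell=\ell(z_0),\qquad\eta_*=(n\ell)^{-1/2}.$$
Note that $\sqrt n\le\ell\le2n$.

**Lemma 5.1.** *For fixed integers $h,p\ge1$ and $0\le\eta\le\eta_*$,*
$$\Big\|\Big(\sum_{i\ge h}\frac1{s_i^2+\eta^2}\Big)^{-1}\Big\|_p\lesssim\eta_*^2 .$$

*Proof.* The function $x/(1+\eta^2x)$ is subadditive, so we may take $\eta=0$. We use a recursion in the dimension, related to the one in [18].

Let $Y_d$ be a $d\times d$ Ginibre matrix with entries of variance one, and put $M_d=Y_d-\sqrt nz$. Let $\Gamma$ be an independent $d\times h$ standard Gaussian matrix of the same type. Define
$$V_d=h^{-1}\operatorname{Tr}\big(\Gamma^*(M_dM_d^*)^{-1}\Gamma\big)^{-1}.$$
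Let $K$ be $(M_nM_n^*)^{-1}$ with its $h-1$ largest eigenvalues replaced by zero. The least eigenvalue of $\Gamma^*(M_nM_n^*)^{-1}\Gamma$ is at most $\operatorname{Tr}\Gamma^*K\Gamma$, whose conditional mean is $(h/n)\sum_{i\ge h}s_i^{-2}$. By Jensen's inequality it suffices to prove $\|V_n\|_p\lesssim1/\ell$.

Write $\Gamma=JW^{1/2}$, where the isometry $J$ is independent of $W=\Gamma^*\Gamma$. By conjugation invariance we may let $J$ consist of the first $h$ coordinate vectors. Let the columns of $\mathcal N$ be an orthonormal basis of the kernel of the last $d-h$ rows of $M_d$. Then $M_d\mathcal N=JA$, where
$$A=J^*Y_d\mathcal N-\sqrt nz\,J^*\mathcal N,$$
and consequently $hV_d=\operatorname{Tr}W^{-1}AA^*$.

The diagonal entries of $W^{-1}$ are inverse chi-square variables, with $L^p$ norm at most $1/(d-C)$. Given $\mathcal N$, the first term of $A$ is a centered Gaussian matrix. Rotation invariance of $W$, Minkowski's inequality and Gaussian hypercontractivity therefore give
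$$h\|V_d\|_p\le\frac{r\,\big\|\,\|J^*\mathcal N\|_{\rm HS}^2\big\|_p+C}{d-C},\qquad r=n|z|^2 .$$

The last $d-h$ rows have the form $(\Gamma',M_{d-h})$ with independent blocks. Hence
$$J^*\mathcal N\mathcal N^*J=\big(1+\Gamma'^*(M_{d-h}M_{d-h}^*)^{-1}\Gamma'\big)^{-1}.$$
By concavity its trace is at most $hV_{d-h}/(1+V_{d-h})$. Also $\|V/(1+V)\|_p\le\|V\|_p/(1+\|V\|_p)$, because $(1+x^{-1/p})^{-p}$ is concave. Thus $y_d=1/\|V_d\|_p$ satisfies
$$y_d\ge\frac{(d-C)x}{r+Cx}=x+\frac{x(d-C-r-Cx)}{r+Cx},\qquad x=1+y_{d-h}.$$

Suppose $n-\ell/4\le d\le n$ and $x\le c\ell$ with $c$ small. Then $d-C-r-Cx\ge\ell/2-C_1\sqrt n$. This is negative only if $\ell\le2C_1\sqrt n$. In that case $r\ge n/2$, and the last fraction is at least $-4cC_1^2\ge-1/2$. The lower bound for $y_d$ is increasing in $x$, so in all cases
$$y_d\ge\min(y_{d-h}+1/2,\ c\ell-1/2).$$
Iterating $\lfloor\ell/4h\rfloor$ times gives $y_n\gtrsim\ell$. ∎

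The next lemma shows that noise spreads out the left singular vectors, even relative to the right ones.

**Lemma 5.2.** *Suppose $X=A+e^{i\phi}\sqrt\nu\,Y$, where $A$ is measurable with respect to a σ-field $\mathcal G$ and $Y$ is a real Ginibre matrix independent of $\mathcal G$. Let $B\ne0$ be $\mathcal G$-measurable and $\eta\le\eta_*$. For every fixed $p$,*
$$\Big\|\frac{\operatorname{Tr}PK}{\operatorname{Tr}K}\Big\|_p\lesssim\frac1{\nu\ell},\qquad K\in\{BB^*,\ BQB^*,\ B\bar QB^*\}.$$
*The same holds with $P$ and $Q$ exchanged.*

*Proof.* The last assertion follows by passing to $X^*$. We may assume that $p\ge2$ is an integer.

Given $(\mathcal G,Y)$, draw a circular complex Gaussian vector $v$, with covariance $I$ in the first case and $Q$ in the other two. Put $b=Bv$, or $b=B\bar v$ in the third case. Then $\mathbb E_v\,b^*Pb=\operatorname{Tr}PK$ and $\mathbb E_v\|b\|^4\le2(\operatorname{Tr}K)^2$. Apply Cauchy–Schwarz and split $b$ into its real and imaginary parts. It remains to prove
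$$\|e^TPe\|_p\lesssim1/(\nu\ell)$$
for every real unit vector $e$ determined by $(\mathcal G,v)$.

When $v$ has covariance $Q$, the law of $Y$ given $(\mathcal G,v)$ is the Gaussian law weighted by
$$\det(M^*M+\eta^2)\exp(-\|Mv\|^2/\eta^2). \tag{5.1}$$
In the first case there is no weight. Let $y$ be the component of the row $\sqrt n\,e^TY$ orthogonal to $\operatorname{Re}v$ and $\operatorname{Im}v$, and condition also on the rest of $Y$. This fixes $Mv$ and $M_e=(1-ee^T)M$. The Schur complement formula gives
$$e^TPe=\frac1{1+q(y)},\qquad q(y)=e^TM(M_e^*M_e+\eta^2)^{-1}M^*e .$$
As a function of $y$, the weight (5.1) is proportional to $1+q(y)$. It can only decrease the mean of $(1+q)^{-p}$, so we may take $y$ to be standard Gaussian.

The polynomial $q$ is nonnegative and quadratic. We have $M_e^*M_e\le M^*M$, and $(S+\bar S)/2\ge S/2$ for every $S\ge0$. By interlacing, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the quadratic part of $q$ satisfy
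$$\mu_i\ge\frac\nu{2n(s_{i+2}^2+\eta^2)}$$
for every value of $y$. Put $h=2p+1$ and $\mu=\sum_{i\ge h}\mu_i$. Grouping the indices modulo $h$ gives
$$\mathbb E_ye^{-xq}\le\prod_i(1+2x\mu_i)^{-1/2}\le(1+2x\mu/h)^{-h/2}.$$
Integrating against $x^{p-1}\mathrm dx$ yields $\mathbb E_yq^{-p}\lesssim\mu^{-p}$. Lemma 5.1 finishes the proof. ∎

**Lemma 5.3.** *Uniformly in $\eta=t\eta_*$ with $0<t\le1$,*
$$\|N\|_2\lesssim1,\qquad\|\operatorname{Tr}PQ\|_{3/2}\lesssim1/\ell,\qquad\mathbb EN\lesssim\sqrt t .$$

*Proof.* Set $Z=(\operatorname{Tr}PQ+\operatorname{Tr}P\bar Q)/N$. Lemma 5.2 with $B=I$ and $\nu\ge1/2$ gives $\|Z\|_p\lesssim1/\ell$ for every $p$. So the second bound follows from the first. Since $N$ increases with $\eta$, the first needs proof only at $\eta_*$.

Let $\vartheta=1$ in the real case and $\vartheta=0$ in the complex case. Gaussian integration by parts reads $n\mathbb EX_{ab}\Psi=\mathbb E(\bar\partial_{ab}+\vartheta\partial_{ab})\Psi$. Put $T=\operatorname{Tr}R$ and $J(\eta)=n+\operatorname{Re}(z\mathbb ET)$.

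**Estimate of $J(\eta_*)$:** Let $\eta=\eta_*$ and $\varphi=(N+n\eta^2)^{-1}$. By Lemma 5.1, $\varphi$ is bounded in every $L^p$. Integrate by parts in $\varphi\operatorname{Tr}XP=\varphi(zN+\eta^2\bar T)$. Using (4.1), we get
$$\mathbb E\bar T=-nz\,\mathbb E\varphi N+\mathbb E\big[-\vartheta\varphi\operatorname{Tr}\bar PR+\varphi^2\operatorname{Tr}P^2R^*+\vartheta\varphi^2\operatorname{Tr}\bar PRP\big].$$
We can write $R=\eta^{-1}Q^{1/2}U$ with $\|U\|\le1$. By Cauchy–Schwarz, each of the three traces is at most $\eta^{-1}NZ^{1/2}$ in modulus. The last expectation is therefore $O(\eta^{-1}\ell^{-1/2})=O(\sqrt n)$. Since $\varphi N=1-\varphi/\ell$,
$$J(\eta_*)=n(1-|z|^2)+O(n/\ell+\sqrt n)\lesssim\ell .$$

**Estimate of $N(\eta_*)$:** Integration by parts in $\operatorname{Tr}XR=n-N+zT$ gives, for every $\eta$,
$$\mathbb E\big[N^2-\eta^2\|R\|_{\rm HS}^2\big]\le n\eta^2J(\eta). \tag{5.2}$$
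Here $\eta^2\|R\|_{\rm HS}^2=N-\operatorname{Tr}P^2$. At $\eta_*$ we obtain $\mathbb EN^2\le\mathbb EN+C$, which proves the first bound.

**Estimate of $N(t\eta_*)$:** Let $l_i,r_i$ be the singular vectors of $M$, so that $T=\sum_is_i(s_i^2+\eta^2)^{-1}l_i^*r_i$. Cauchy–Schwarz gives
$$|T(\eta)-T(\eta_*)|\le\big(\operatorname{Tr}P(\eta_*)Q(\eta_*)\big)^{1/2}N(\eta)^{1/2}/\eta .$$
Hence $J(t\eta_*)\lesssim\ell+\sqrt n/t\lesssim\ell/t$. We also have $N^2\ge\operatorname{Tr}P^2$ and $2\operatorname{Tr}P^2-N=-\eta^2\partial_\eta(N/\eta)$. So (5.2) implies
$$-\partial_t\big(t^{-1}\mathbb EN(t\eta_*)\big)\lesssim1/t .$$
Integrating from $t$ to $1$ gives $\mathbb EN(t\eta_*)\lesssim t(1+|\log t|)\lesssim\sqrt t$. ∎

Combining Lemma 5.3 with (4.2), we obtain
$$\mathbb E|\xi(f)-\Theta_{t\eta_*}(f)|\lesssim\sqrt t . \tag{5.3}$$
For fixed $t$, (4.3) shows that $\Theta_{t\eta_*}(f)$ is bounded in $L^{3/2}$. Thus $\xi(f)$ is uniformly integrable in $n$.

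**Lemma 5.4.** *Fix $t\in(0,1]$ and let $F=\Phi(\Theta_{t\eta_*}(f))$, with $\Phi,\Phi'$ bounded. Let $X^\theta=\theta X+\sqrt{1-\theta^2}\,X'$, where $0\le\theta<1$ and $X'$ is an independent copy of $X$. Then*
$$\mathbb E\|\nabla F\|_{\rm HS}^2\le C_tn\ell,\qquad\operatorname{Var}\mathbb E[F(X^\theta)|X]\le\frac{C_t}{(1-\theta^2)\ell}.$$

*Proof.* The first bound follows from (4.3), the inequality $\|QP\|_{\rm HS}^2\le\operatorname{Tr}PQ$, and Lemma 5.3.

For the second, put $\nu=1-\theta^2$ and build $P,Q$ from $X^\theta$. Let $B$ be a function of $X$ with $\|B\|_{\rm HS}=1$. Then
$$|\operatorname{Tr}BQP|^2\le\operatorname{Tr}PQ\cdot\frac{\operatorname{Tr}PBQB^*}{\operatorname{Tr}BQB^*}\cdot\operatorname{Tr}QB^*B .$$
By Lemmas 5.2 and 5.3, the right side has mean $O(\ell^{-1}(\nu\ell)^{-2})$. Choose $B$ dual to $\mathbb E[\nabla F(X^\theta)|X]$. Then (4.3) gives
$$\frac1n\mathbb E\big\|\mathbb E[\nabla F(X^\theta)|X]\big\|_{\rm HS}^2\le\frac{C_t}{\nu^2\ell}.$$

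Let $a_d$ be the squared norm of the Hermite component of $F$ of degree $d$. The variance in question is $\sum_{d\ge1}\theta^{2d}a_d$. Its derivative in $\theta^2$ is at most a constant times the left side above. Integrate from $\theta=0$. ∎

### 5.2. Overlaps for two correlated matrices

Fix $t\in(0,1]$ and write $\ell_j=\ell(z_j)$. Let $M_j,P_j,Q_j,N_j$ be built from $X^{(j)}$ at a point $z_j'=z_j+O(n^{-1/2})$, with $\eta_j=t(n\ell_j)^{-1/2}$. Abbreviate $\gamma=\gamma_{12}$ and $\rho=\rho_{12}$.

**Lemma 5.5.** *If $D_{12}\to\infty$, then $|\gamma|\operatorname{Tr}Q_1Q_2+|\rho|\operatorname{Tr}\bar Q_1Q_2\to0$ in probability.*

*Proof.* We may pass to subsequences. Label the matrices so that $X^{(2)}$ is complex if the types differ, and so that $\ell_2\ge\ell_1$ otherwise. Let $\nu$ be the conditional variance of $\chi^{(2)}$ given $\chi^{(1)}$.

Suppose first that $\nu\ell_2\to\infty$. This includes the case of different types, where $\nu\ge1/2$. Given $X^{(1)}$, the matrix $X^{(2)}$ contains a component $e^{i\phi}\sqrt{\nu'}\,Y$ as in Lemma 5.2, with $\nu'\ge\nu/2$. That lemma bounds both traces by $N_1O_{\mathbb P}(1/(\nu\ell_2))$, which proves the claim.

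It remains to treat matrices of the same type with $\nu\ell_2$ bounded. After applying an optimal $\sigma$ to $(X^{(1)},z_1)$, we have
$$X^{(2)}=\gamma X^{(1)}+\rho'\overline{X^{(1)}}+Z .$$
Here $Z$ has i.i.d. centered Gaussian entries and is independent of $X^{(1)}$. The coefficient $\rho'$ is $\rho$ in the complex case and $0$ in the real case. We have $\gamma\ge|\rho'|$, and $\gamma+|\rho'|\le1$ because this sum is a canonical correlation. Hence $\nu=1-\gamma^2-|\rho'|^2\ge1-\gamma\ge|\rho'|$, and
$$\|X^{(2)}-X^{(1)}-Z\|=O_{\mathbb P}(n^{-1/2}). \tag{5.4}$$

Let $\delta=|z_2'-z_1'|$ in the complex case and $\delta=\min(|z_2'-z_1'|,|z_2'-\overline{z_1'}|)$ in the real case. The first term in (3.1) is bounded, so $\sqrt n\,\delta\to\infty$. It suffices to show $\operatorname{Tr}Q_1Q_2\to0$. Indeed, $\rho\to0$ in the complex case, and in the real case $\bar Q_1$ is $Q_1$ evaluated at $\overline{z_1'}$.

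**Conditioning on a null vector:** Given the matrices, draw a circular Gaussian vector $v$ with covariance $Q_1$. The nonnegative polynomials $\|v\|^2$ and $\|v\|^4-|v^Tv|^2$ have conditional means $N_1$ and at least $N_1(N_1-\|Q_1\|)$, respectively. By Lemmas 5.1 and 5.3, both $N_1$ and $(N_1-\|Q_1\|)^{-1}$ are tight.

A nonnegative Gaussian polynomial of degree $d$ falls below $\epsilon$ times its mean with probability $O(\epsilon^{1/d})$ [5]. So, at an arbitrarily small cost in probability, we may assume that the Gram matrix of $(v,\bar v)$ and its inverse are bounded.

Let $\Pi_+$ be the orthogonal projection onto the span of $v$ and $\bar v$; it is a real matrix. Let $\Pi=\Pi_+$ in the real case, and let $\Pi$ project onto $\mathbb Cv$ in the complex case. Condition on $v$, $\Pi^\perp X^{(1)}$ and $\Pi_+^\perp Z$. Then $\Pi X^{(1)}$ has the Gaussian law weighted by (5.1), and $\Pi_+Z$ keeps its law and is independent of $\Pi X^{(1)}$.

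The determinant in (5.1) is a nonnegative polynomial of degree at most four in $\Pi X^{(1)}$. Dropping it leaves a Gaussian measure $\mathbb P_0$. By Cauchy–Schwarz and hypercontractivity, the true conditional probability of any event $\mathcal E$ is $O(\mathbb P_0(\mathcal E)^{1/2})$. We may therefore prove tightness bounds under $\mathbb P_0$.

**Estimate of the diagonal block:** Before weighting, $y=\Pi M_1v$ is Gaussian with bounded mean and covariance at least $c/n$ on the range of $\Pi$. After weighting by $e^{-\|y\|^2/\eta_1^2}$, its mean is $O(n\eta_1^2)$ and its covariance is $O(\eta_1^2)$. Thus $y=O_{\mathbb P}(n^{-1/2})$.

So $\Pi X^{(1)}v=z_1'v+O_{\mathbb P}(n^{-1/2})$, and in the real case the conjugate relation holds too. Moreover $\Pi Z\Pi=O_{\mathbb P}(n^{-1/2})$. With (5.4), this shows that $\Pi M_2\Pi$ has an inverse of norm $O_{\mathbb P}(1/\delta)$ on the range of $\Pi$.

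**Estimate of the off-diagonal block:** The matrix
$$\widetilde Q=\eta_2^2(M_2^*\Pi_+^\perp M_2+\eta_2^2)^{-1}$$
is fixed by the conditioning, since $\Pi_+$ is real. It satisfies $\widetilde Q\ge Q_2$ and, by interlacing, $\operatorname{Tr}\widetilde Q\le N_2+2$. Under $\mathbb P_0$ the block $\Pi X^{(1)}\Pi^\perp$ has its original law. Hence
$$\mathbb E_0\|\Pi(X^{(1)}+Z)\Pi^\perp\widetilde Q^{1/2}\|_{\rm HS}^2\lesssim\operatorname{Tr}\widetilde Q/n .$$
By (5.4), $\|\Pi M_2\Pi^\perp Q_2^{1/2}\|=O_{\mathbb P}(n^{-1/2})$.

Finally, $\|M_2Q_2^{1/2}\|\le\eta_2\le n^{-1/2}$. The two block estimates give
$$\|\Pi Q_2^{1/2}\|=O_{\mathbb P}\big((\sqrt n\,\delta)^{-1}\big),$$
so $v^*Q_2v\to0$ in probability. Given the matrices, $v^*Q_2v$ is a nonnegative Gaussian quadratic form with mean $\operatorname{Tr}Q_1Q_2$. The Paley–Zygmund inequality now shows that $\operatorname{Tr}Q_1Q_2\to0$ in probability. ∎

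### 5.3. Concluding the proof of Theorem 3.2

**Sufficiency:** By (5.3) we may replace each statistic by $F_j=\Phi_j(\Theta_{\eta_j}(f_j))$, with $t$ fixed. Passing to a subsequence, assume that $\ell_1=\max_j\ell_j$.

Replace $X^{(1)}$ by $X^\theta$ as in Lemma 5.4, with $X'$ independent of the whole family. Let $I(\theta)=\mathbb E\,F_1(X^\theta)\prod_{j>1}F_j$. Fix $A>0$ and put $\theta_0=(1-A/\ell_1)^{1/2}$. Lemma 5.4 gives
$$\Big|I(\theta_0)-\mathbb EF_1\cdot\mathbb E\prod_{j>1}F_j\Big|\le C_tA^{-1/2}. \tag{5.5}$$
By Gaussian interpolation,
$$I'(\theta)=\frac2n\operatorname{Re}\sum_{j>1}\sum_{a,b}\mathbb E\Big[\partial_{ab}F_1\,\big(\gamma_{1j}\bar\partial_{ab}F_j+\rho_{1j}\partial_{ab}F_j\big)\prod_{l\ne1,j}F_l\Big].$$
Insert (4.3). The sum over $a,b$ produces $\operatorname{Tr}Q_1P_1P_jQ_j$ in the first term and $\operatorname{Tr}Q_1P_1\bar P_j\bar Q_j$ in the second. We have
$$|\operatorname{Tr}Q_1P_1P_jQ_j|\le(\operatorname{Tr}P_1Q_1)^{1/2}(\operatorname{Tr}P_jQ_j)^{1/2}\min(1,\operatorname{Tr}Q_1Q_j)^{1/2},$$
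and likewise for the second trace.

Passing from $X^{(1)}$ to $X^\theta$ preserves the optimal symmetries and does not decrease $D_{1j}$. Lemma 5.5 holds along every sequence of parameters, hence uniformly in $\theta\in[\theta_0,1]$ and in the integration variables. Lemma 5.3 supplies uniform integrability. Therefore
$$I'(\theta)=\sum_{j>1}o\Big(\frac{(\ell_1\ell_j)^{-1/2}}{n^2\eta_1^2\eta_j^2}\Big)=o(\ell_1).$$
As $1-\theta_0\le A/\ell_1$, we get $I(1)-I(\theta_0)\to0$. Letting $A\to\infty$ in (5.5) splits off the first factor. Induction on $k$ completes this part.

**Necessity:** Suppose $D_{12}$ is bounded along a subsequence. The two matrices then have the same type. Apply the minimizing $\sigma$ to $(X^{(1)},z_1)$. Then $2(1-\gamma)\ell_2\le D_{12}$, and we may assume that $\sqrt n(z_1-z_2)$ converges. Let
$$F(X)=\arctan\sum_{\lambda\in\operatorname{Spec}X}f(\sqrt n(\lambda-z_2)).$$
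Local counts are bounded in mean. So, up to $o(1)$ in $L^1$, $F(X^{(1)})$ is the statistic of $\xi^{(1)}$ associated with a fixed translate of $f$.

The real cross-covariance matrix of $\chi^{(1)}$ and $\chi^{(2)}$ is now symmetric. Its principal correlations are $\gamma\pm|\rho|$ in the complex case and $\gamma$ in the real case. All are at least $2\gamma-1$. With the Hermite weights $a_d$ of $F$, this gives
$$\operatorname{Cov}(F(X^{(1)}),F(X^{(2)}))\ge\sum_{d\ge1}(1-D_{12}/\ell_2)^da_d . \tag{5.6}$$
By (5.3) and the first bound of Lemma 5.4,
$$\sum_{d>A\ell_2}a_d\le C\sqrt t+C_t/A . \tag{5.7}$$
Choose $t$ small and then $A$ large. It follows that the covariance stays bounded away from zero, provided that $\operatorname{Var}F$ does.

To choose such an $f$, pass to a subsequence along which $\xi^{(2)}$ converges in law. By uniform integrability the mean measures also converge. Put $\mathsf e_d(x)=e^{-x}\sum_{j\le d}x^j/j!$. The density of non-real eigenvalues of $\sqrt nX$ at $\zeta=x+iy$ is
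$$\pi^{-1}\mathsf e_{n-1}(|\zeta|^2)\qquad\text{or}\qquad\sqrt{2/\pi}\,|y|e^{2y^2}\operatorname{erfc}(\sqrt2|y|)\,\mathsf e_{n-2}(|\zeta|^2)$$
in the complex and real case respectively [12]. Both are bounded below when $|\zeta|\le\sqrt n+C$ and $|y|\ge1$. The limiting mean measure is therefore not a counting measure, so the limiting process is not deterministic. Hence some $f$ has $\liminf\operatorname{Var}F>0$, and asymptotic independence fails.

**Part (b):** If $D_{12}\to0$, then (5.6) and (5.7) give $\mathbb E|F(X^{(1)})-F(X^{(2)})|^2\to0$. The translation tends to zero and the statistics are tight, so (b) follows. ∎

## 6. Two moment theorem

Let $\mu_\theta$ be the mixture that gives weight $\theta$ to the law of $\chi$ and weight $1-\theta$ to its Gaussian counterpart. Every $\mu_\theta$ satisfies Condition 3.1 and has the same covariance. Expectations below are taken under $\mu_\theta$.

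Fix $\eta=n^{-1-\omega}$ and put
$$F=\Phi\big(\Theta^{(1)}_\eta(f_1),\dots,\Theta^{(k)}_\eta(f_k)\big).$$
We regard $F$ as a function of $k$ arbitrary complex matrices. Write $O_*(a)$ for $O_\prec(n^{C\omega}a)$, with $C$ absolute. By Lemma 4.3, Theorem 3.3 follows, on choosing $\omega$ small, from
$$\frac{\mathrm d}{\mathrm d\theta}\mathbb EF=O_*(n^{-1/100}). \tag{6.1}$$

We use *letters* $\alpha\in\{1,\dots,k,\bar1,\dots,\bar k\}$. A bar conjugates $X^\alpha$, $\chi^\alpha$ and $z_\alpha$, so the resolvents satisfy $G^{\bar\alpha}=(G^\alpha)^T$. Let $\partial^\alpha_{ab}$ be the Wirtinger derivative in $X^\alpha_{ab}$. For a product $\mathcal P$ of such derivatives, put
$$\langle\mathcal P\rangle=\mathbb E\,\mathcal PF.$$
This is invariant under relabeling the matrix indices.

Every derivative of $L$ is a polynomial in entries of $G$. By Lemma 4.3, the derivatives of $F$ up to order ten are $O_*(1)$. By resolvent expansion, this remains true uniformly when the entries at one position are changed by at most $n^{-1/3}$. Exceptional events are controlled by $\|G\|\le1/\eta$. These bounds justify all Taylor remainders below. In particular, for a derivative $\Psi$ of $F$ of order at most seven,
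$$\mathbb EX^\alpha_{ab}\Psi=\frac1n\sum_\beta C_{\alpha\beta}\,\mathbb E\partial^\beta_{ab}\Psi+\frac1{2n^{3/2}}\sum_{\beta,\beta'}\kappa_{\alpha\beta\beta'}\,\mathbb E\partial^\beta_{ab}\partial^{\beta'}_{ab}\Psi+O_*(n^{-2}), \tag{6.2}$$
where $C_{\alpha\beta}=\mathbb E\chi^\alpha\chi^\beta$ and $\kappa$ denotes the third cumulants.

The derivative in (6.1) is the sum, over positions $(a,b)$, of the effect of switching the law at that position. Expand each term around the value zero. The first two orders cancel, and the diagonal positions contribute $O_*(n^{-1/2})$. Restoring the centered entry changes each expected derivative by $O_*(1/n)$. Thus
$$\frac{\mathrm d}{\mathrm d\theta}\mathbb EF=\sum_{r=3,4}\frac{n(n-1)}{r!\,n^{r/2}}\sum_{\alpha_1,\dots,\alpha_r}\Delta_{\alpha_1\dots\alpha_r}\langle\partial^{\alpha_1}_{12}\cdots\partial^{\alpha_r}_{12}\rangle+O_*(n^{-1/2}), \tag{6.3}$$
where $\Delta_{\alpha_1\dots\alpha_r}$ is the difference of the corresponding moments of $\mu_1$ and $\mu_0$.

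### 6.1. Evaluation of the third order terms

A pairing of $\{1,\dots,2r\}$ defines a tensor, namely the product of the Kronecker deltas over its pairs.

**Lemma 6.1.** *For $r\le6$, the tensor $\langle\partial^{\alpha_1}_{i_1i_2}\cdots\partial^{\alpha_r}_{i_{2r-1}i_{2r}}\rangle$, with indices in $\{1,\dots,13\}$, is within $O_*(n^{-1/2})$ of a linear combination of pairing tensors. For $r=3$ the error is $O_*(1/n)$.*

*Proof.* The function $F$ is invariant under simultaneous conjugation by a real orthogonal matrix. It is therefore annihilated by
$$\mathcal L_{ab}=\sum_{\alpha,c}\big(X^\alpha_{ac}\partial^\alpha_{bc}-X^\alpha_{bc}\partial^\alpha_{ac}+X^\alpha_{ca}\partial^\alpha_{cb}-X^\alpha_{cb}\partial^\alpha_{ca}\big).$$
Hence $\langle[\mathcal L_{ab},\mathcal P]\rangle=\mathbb E\mathcal L_{ab}\mathcal PF$. Apply (6.2) to the right side. The covariance terms cancel because $C$ is symmetric, which leaves $O_*(n^{-1/2})$.

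The commutator acts on the tensor as the infinitesimal rotation in the $(a,b)$ plane. So the tensor is within $O_*(n^{-1/2})$ of the space of $SO(13)$-invariants. Since $2r<13$, this space is spanned by the pairing tensors. In particular, an entry in which some index occurs an odd number of times is $O_*(n^{-1/2})$.

Now repeat the argument with $r=3$. The third cumulant terms contain six derivatives. For $c>13$, the index $c$ occurs in them exactly three times. By the previous paragraph these terms gain a factor $n^{-1/2}$, so the total error is $O_*(1/n)$. ∎

It follows that $\langle\partial^{\alpha_1}_{12}\partial^{\alpha_2}_{12}\partial^{\alpha_3}_{12}\rangle=O_*(1/n)$. The terms with $r=3$ in (6.3) therefore sum to $O_*(n^{-1/2})$.

### 6.2. A reduction rule

We write $\approx$ for equality up to $O_*(n^{-1/100})$. Define a pseudometric on letters by
$$\delta(\alpha,\beta)^2=\min_{|\zeta|=1}\big(\mathbb E|\chi^\alpha-\zeta\chi^\beta|^2+|z_\alpha-\zeta z_\beta|^2\big).$$
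Join two letters when $\delta\le n^{-1/100}$, and call the connected components *clusters*. Conjugation maps a cluster $A$ to a cluster $\bar A$.

Choose a representative $(\chi^A,z_A)$ of each cluster. For $\alpha\in A$ there is a phase $\zeta_\alpha$ with $(\chi^\alpha,z_\alpha)=\zeta_\alpha(\chi^A,z_A)+O(n^{-1/100})$ in $L^2\oplus\mathbb C$. Put
$$\partial^A_{ab}=\sum_{\alpha\in A}\zeta_\alpha\partial^\alpha_{ab}.$$

The following estimate is proved at the end of the section.

**Lemma 6.2.** *Let $\alpha,\beta$ lie in different clusters. Build $P_\alpha,Q_\alpha,P_\beta,Q_\beta$ with $\eta=n^{-2/3}$, at points within $O(n^{-1/2})$ of $z_\alpha,z_\beta$. Then*
$$\mathbb E\operatorname{Tr}(P_\alpha P_\beta+Q_\alpha Q_\beta)\lesssim n^{-1/20}.$$

**Lemma 6.3.** *Let $\mathcal P$ be a product of at most two cluster derivatives, none involving the index $c$. Let $a,b\ne c$, with $a=b$ allowed. For all clusters $A,B$,*
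$$\langle\partial^A_{cc}\mathcal P\rangle\approx0, \tag{6.4}$$
$$|\langle\partial^B_{ac}\partial^A_{bc}\mathcal P\rangle|\lesssim|\langle\partial^A_{ba}\mathcal P\rangle|+|\langle\mathcal P'\rangle|+O_*(n^{-1/100}). \tag{6.5}$$
*Here $\mathcal P'$ is the sum of the products obtained from $\mathcal P$ by replacing one factor of the form $\partial^A_{aj}$ with $\partial^A_{bj}$.*

*Proof.* By exchangeability we may average over all $c\le n$, at a cost of $O_*(1/n)$.

**Translation:** Shifting $X^{(j)}$ by a scalar translates the test function, so
$$\sum_c\partial^j_{cc}\Theta^{(j)}_\eta(f)=\sqrt n\,\Theta^{(j)}_\eta(\partial_wf).$$
By Lemma 4.3, $n^{-1}\sum_c\partial^\alpha_{cc}F$ and its derivatives are $O_*(n^{-1/2})$. This proves (6.4).

**The case $B\ne\bar A$:** Take $\alpha\in A$ and $\beta\in B$. We have $\partial^\alpha_{bc}L=G^\alpha_{n+c,b}$ and $\partial^\alpha_{bc}G^\alpha=-G^\alpha e_be_{n+c}^TG^\alpha$. Since $\bar\beta\ne\alpha$, each term of $\partial^\beta_{ac}\partial^\alpha_{bc}\mathcal PF$ depends on $c$ only through one product $G^{\bar\beta}_{x,n+c}G^\alpha_{n+c,y}$. The average of this product over $c$ is $n^{-1}(G^{\bar\beta}E_2G^\alpha)_{xy}$.

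Let $\Pi_\alpha=\mathbf 1(|H^\alpha|\le n^{-2/3})$. Then $|G^\alpha|\le\eta^{-1}\Pi_\alpha+n^{2/3}$, and $|G^\alpha|$ commutes with $E_2$. By Lemma 4.3,
$$\frac1n|(G^{\bar\beta}E_2G^\alpha)_{xy}|\le\frac1n\big(|G^{\bar\beta}|_{xx}|G^\alpha|_{yy}\big)^{1/2}\big\||G^{\bar\beta}|^{1/2}|G^\alpha|^{1/2}\big\|\le O_*(1)\big(\|\Pi_{\bar\beta}\Pi_\alpha\|+n^{-1/6}\big).$$
Lemma 6.2 gives $\mathbb E\|\Pi_{\bar\beta}\Pi_\alpha\|^2\lesssim n^{-1/20}$. Hence
$$\langle\partial^B_{ac}\partial^A_{bc}\mathcal P\rangle\approx0\qquad(B\ne\bar A). \tag{6.6}$$

**The case $B=\bar A$:** We use the identity
$$\sum_cM_{ac}\partial_{bc}L=(MR)_{ab}=\delta_{ab}+i\eta G_{ab}.$$
The constant $\delta_{ab}$ vanishes on integration against $\Delta f$. Also $M=X-z_j+O(n^{-1/2})I$ on the support of the integral. Consequently
$$\sum_cX^\alpha_{ac}\partial^\alpha_{bc}F-z_\alpha\partial^\alpha_{ba}F=O_*(n^{-1/2}),$$
and the same bound holds after applying $\mathcal P$.

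Sum over $\alpha\in A$, apply $\mathcal P$, and take expectations. The terms in which $\mathcal P$ differentiates $X^\alpha_{ac}$ give $\langle\mathcal P'\rangle$. To the others apply (6.2). We obtain
$$\sum_{B'}\mathbb E[\chi^A\chi^{B'}]\,\langle\partial^{B'}_{ac}\partial^A_{bc}\mathcal P\rangle\approx z_A\langle\partial^A_{ba}\mathcal P\rangle-\langle\mathcal P'\rangle .$$
By (6.6) only $B'=\bar A$ contributes, and $|\mathbb E\chi^A\chi^{\bar A}|=1-o(1)$. This proves (6.5). ∎

### 6.3. Concluding the proof of Theorem 3.3

In the fourth moments in (6.3) we may replace $\chi^\alpha$ by $\zeta_\alpha\chi^A$. By Cauchy–Schwarz the error is $O(n^{-1/100})$. So it remains to prove
$$\langle\partial^{A_1}_{12}\partial^{A_2}_{12}\partial^{A_3}_{12}\partial^{A_4}_{12}\rangle\approx0 .$$
From now on we omit the cluster labels, which are arbitrary.

In Lemma 6.1, the coefficient of a pairing is found by giving distinct indices to its pairs. Up to $O_*(n^{-1/2})$, the expression above is therefore a sum of nine terms of the forms
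$$\langle\partial_{ac}\partial_{ac}\partial_{bd}\partial_{bd}\rangle\qquad\text{and}\qquad\langle\partial_{ac}\partial_{bc}\partial_{ad}\partial_{bd}\rangle,$$
with $a,b,c,d$ distinct.

Suppose $\mathcal P$ involves neither $a$ nor $c$. Then (6.5) with $b=a$, followed by (6.4), gives
$$\langle\partial_{ac}\partial_{ac}\mathcal P\rangle\approx0. \tag{6.7}$$
This disposes of the first form.

For the second form, eliminate $c$ by (6.5). This leaves $\langle\partial_{ba}\partial_{ad}\partial_{bd}\rangle$ and possibly $\langle\partial_{bd}\partial_{bd}\rangle$. In the former, eliminate $d$ by (6.5) with $\mathcal P=\partial_{ba}$, for which $\mathcal P'=0$. This leaves $\langle\partial_{ba}\partial_{ba}\rangle$. Both remaining expressions are negligible by (6.7).

This proves (6.1), and hence Theorem 3.3, once we have verified Lemma 6.2.

*Proof of Lemma 6.2.* Rename the letters $1,2$ and the evaluation points $z_1,z_2$. Then $\delta(1,2)\gtrsim n^{-1/100}$. Put $\gamma=\mathbb E\chi^1\overline{\chi^2}$ and $\eta=n^{-2/3}$. Define
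$$t_{pq}=\frac1n\operatorname{Tr}E_pG_1E_qG_2,\qquad\Lambda=\operatorname{Tr}(P_1P_2+Q_1Q_2)=-n\eta^2(t_{11}+t_{22}).$$

Fix $q$ and let $S=G_1E_qG_2$. The identity $GG^*=\operatorname{Im}G/\eta$ and Theorem 4.1 give
$$\|G_j\|_{\rm HS}\prec n^{5/6},\qquad S_{xy}\prec n^{2/3},\qquad\|S\|_{\rm HS}\le n^{4/3}\Lambda^{1/2}.$$
The projection $\Pi=\mathbf 1(|H_1|\le n^{-1/2})$ has rank $O_\prec(n^{1/2})$, and $\|\Pi^\perp G_1\|_{\rm HS}\prec n^{3/4}$. Splitting $S=\Pi S+\Pi^\perp S$ yields
$$\|S\|_{\rm tr}\prec n^{19/12}(1+\Lambda^{1/2}).$$

Let $W_j$ be the Hermitization of $X^j$ at $z=0$. The equations for $m,u$ give $G_1=\mathsf M_1-\mathsf M_1(W_1+im_1)G_1$. With $K=E_p\mathsf M_1$, we get
$$t_{pq}=O_\prec(1)-\frac1n\operatorname{Tr}(W_1+im_1)SK .$$
Apply the cumulant expansion to $W_1$ and stop at the covariances. The remainder is $O_\prec(n^{-1}\cdot n^2\cdot n^{-3/2}\cdot n^{2/3})=O_\prec(n^{1/6})$. The terms with coefficients $\mathbb E(\chi^1)^2$, $\mathbb E\chi^1\chi^2$ or their conjugates are single traces containing a transpose. They are bounded by
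$$Cn^{-2}\max_j\|G_j\|_{\rm HS}\|S\|_{\rm HS}\prec n^{1/6}\Lambda^{1/2}.$$
What remains is the expectation of
$$\Big(\frac1{2n}\operatorname{Tr}G_1-im_1\Big)\frac1n\operatorname{Tr}SK+\frac1n\operatorname{Tr}\big[(\gamma t_{2q}E_1+\bar\gamma t_{1q}E_2)G_2K\big].$$
Discard the first term and replace $G_2$ by $\mathsf M_2$ in the second. By Theorem 4.1 the error is $O_\prec(\|S\|_{\rm tr}/(n^2\eta))$. With $a=\bar\gamma z_1\bar z_2u_1u_2$, we arrive at
$$\begin{pmatrix}1-a&\gamma m_1m_2\\\bar\gamma m_1m_2&1-\bar a\end{pmatrix}\begin{pmatrix}\mathbb Et_{1q}\\\mathbb Et_{2q}\end{pmatrix}=O_\prec\Big(n^{1/4}\big(1+(\mathbb E\Lambda)^{1/2}\big)\Big).$$
For $\gamma=1$, this matrix is the two-body stability operator of [9].

Write $\gamma=|\gamma|\zeta$ with $|\zeta|=1$. Consider the vectors $y_1=(z_1u_1,m_1)$ and $y_2=(\zeta z_2u_2,m_2)$ in $\mathbb R^3$, which satisfy $|y_j|^2=u_j\le1$. Then
$$\begin{aligned}|1-a|-|\gamma|m_1m_2&\ge1-|\gamma|\,y_1\cdot y_2\\&=1-|\gamma|+\tfrac{|\gamma|}2\big(|y_1-y_2|^2+2-u_1-u_2\big)\\&\gtrsim1-|\gamma|+|z_1-\zeta z_2|^2\gtrsim n^{-1/50}.\end{aligned}$$
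The matrix is diagonally dominant, so its inverse has norm $O(n^{1/50})$. Since $n\eta^2=n^{-1/3}$,
$$\mathbb E\Lambda\prec n^{-1/12+1/50}\big(1+(\mathbb E\Lambda)^{1/2}\big).$$
As $1/12-1/50>1/20$, the lemma follows. ∎
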